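# Collaborative PAC Learning under Arbitrary Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative PAC learning, $k$ players share samples so that all of them obtain small error. We ask what collaboration costs when the requirement on their errors is arbitrary, such as a quantile, a welfare score or a parity constraint. To each objective we attach a *certificate number* $\kappa$, which does not depend on the hypothesis class.

For 0–1 losses of VC dimension $d$, we show that $\tilde O(d\kappa+k/\eta^2)$ samples suffice to meet the objective within a slack $\eta$, using randomized predictors. Conversely, once $d\ge C\ln(k/\eta)$, some class requires $\tilde\Omega(d\kappa)$ samples, where $\kappa$ is now computed for the objective relaxed by $\eta$. These bounds hold in both the personalized and the centralized setting. In the personalized setting we also obtain matching bounds for binary classification.

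When the players with small error must form a winning coalition of a voting rule and $k=O(d)$, the personalized overhead equals the size of the largest minimal blocking coalition, up to logarithmic factors. For one such rule, the personalized overhead is polylogarithmic in $k$ and the centralized overhead is linear.

## 1 Introduction

Blum, Haghtalab, Procaccia and Qiao [3] discovered that $k$ players who learn one concept on different distributions need barely more data than a single player. Their *overhead*, the ratio of the two sample complexities, is polylogarithmic in $k$ when $k=O(d)$. This result, like most of those that followed, judges the outcome by the worst-off player.

Groups often have other goals. A vendor may promise accuracy to all but ten of its clients. A health authority may want one reliable clinic in each district. A regulator may require error rates to be nearly equal. For which goals does collaboration still give an exponential saving, and how much does it save for the others?

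The answer depends strongly on the goal. Serving half of the players, when half can be served, needs about $k/2$ times as many samples as serving one. Serving 49% under the same promise has only polylogarithmic overhead. We show that a single quantity accounts for such differences.

### 1.1 Overview of Results

An objective is a pair of sets $A,B\subseteq[0,1]^k$. Some hypothesis is promised to have its vector of errors in $A$, and the learner must produce a vector of errors in $B$. We assume neither convexity nor monotonicity.

Suppose that combining the hypotheses found so far gives a set $K$ of error vectors, none of which lies in $B$. The certificate number measures how many well-placed samples it takes to tell $K$ from $A$, for the worst $K$. When each player may have its own predictor, $K$ is a box. When all players share one, $K$ is a polytope.

In Section 3 we give one algorithm for all objectives. Apart from a testing cost independent of $d$, it uses $d$ times the certificate number in samples, up to logarithmic factors. In Section 4 we show that this product is necessary for every objective, subject to the slack and the condition on $d$ stated in the abstract.

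Section 5 computes examples. The table gives overheads for $k=O(d)$, up to logarithmic factors, at fixed error thresholds satisfying the conditions of that section.

| Promise | Goal | Overhead |
|---|---|---|
| Errors lie in a convex set | Come close to that set | $\tilde O(1)$ in both settings |
| All but $r$ players can be served | Serve all but $r+s$ | $\frac{r+s+1}{s+1}$, personalized |
| A winning coalition can be served | Serve a winning coalition | Size of the largest minimal blocking coalition, personalized |
| One player in each of $k/3$ disjoint triples can be served | Serve one in each | $\tilde O(1)$ personalized, $\tilde\Theta(k)$ centralized |

Appendix C treats arbitrary Lipschitz welfare functions whose optimal value is unknown.

The centralized lower bound for general objectives uses general 0–1 losses. We leave the corresponding characterization for centralized binary classification open. We make no claim about running time.

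### 1.2 Related Work

For the worst-player objective, the centralized overhead of [3] was reduced to $O(\ln k)$ in [6, 17]. Haghtalab, Jordan and Zhao [13] solved the agnostic problem for finite classes. The case of VC classes was posed in [2] and resolved by Peng [18] and by Zhang, Zhan, Chen, Du and Lee [22], the latter with $\tilde O((d+k)/\epsilon^2)$ samples. Zhang and Zhou [21] interpolated between the realizable and agnostic rates. These are the closest results to ours. Their bounds for VC classes follow, up to logarithmic factors, from Corollary 5.1 with $A$ a cube.

Other objectives have been studied individually. Cousins [9] considers power means. Qiao [19] requires all truthful players to be served, and obtains an overhead linear in the number of adversaries. Hanashiro, Shetty and Jaillet [14] study competition with each player's own optimum under label noise, which is not a fixed objective in our sense. We know of no earlier characterization covering arbitrary objectives.

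The max–min form of the certificate number comes from sequential experimental design [7, 12]. For voting rules it becomes a one-sided fractional certificate complexity [1, 20]. The decision–estimation coefficient [11] is another complexity measure built on Hellinger distance.

Our algorithm keeps samples across rounds, as in [22], and uses the doubling idea of [8] and of online covering [5]. It reuses a holdout set until its first alarm, as in adaptive data analysis [4, 10]. The lower bound uses the second moment method for mixtures [16].

## 2 Model

A *learning problem* consists of an example space $Z$, a set $H$ of predictors, a loss $\ell:H\times Z\to\{0,1\}$, and a class $F\subseteq H$. The functions $\ell(f,\cdot)$, $f\in F$, have VC dimension at most $d$, where $d\ge1$. In *binary classification*, $H$ contains all classifiers and $\ell$ indicates a mistake. We make the usual measurability assumptions.

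Player $i\in[k]$ has an unknown distribution $D_i$ on $Z$. For a possibly randomized predictor $g$, let $e_i(g)$ be its expected loss on $D_i$, and let $e(g)=(e_i(g))_{i\in[k]}$. The learner draws examples from players of its choice, adaptively. In the *personalized* setting it returns randomized predictors $g_1,\dots,g_k$. In the *centralized* setting these must be equal.

An *objective* is a pair of nonempty sets $A,B\subseteq[0,1]^k$. An algorithm *learns $(A,B)$ with confidence $1-\delta$* if, whenever some $f^*\in F$ has $e(f^*)\in A$, its output satisfies $(e_i(g_i))_i\in B$ with probability at least $1-\delta$. Its sample complexity is the largest total number of examples it may draw.

**Distance between error rates.** For $p,q\in[0,1]$, define
$$\rho(p,q)=\left|\arcsin\sqrt p-\arcsin\sqrt q\right|,$$
$$h(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2=2-2\cos\rho(p,q).$$
Elementary trigonometry gives
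$$|p-q|\le h\le\rho\le\sqrt2\,h\le2\sqrt{|p-q|}.\tag{1}$$
For $p<q\le1/2$ we have $\rho(p,q)^2=\Theta((q-p)^2/q)$, so this distance captures both realizable and agnostic rates. The function $h^2$ is jointly convex. Hence $\{(p,q):\rho(p,q)\le\eta\}$ is convex.

We write $B^\eta$ for the set of $v$ such that $\max_i\rho(v_i,b_i)\le\eta$ for some $b\in B$. By (1), such a $v$ is within $\eta$ of $b$ in every coordinate.

**Certificate numbers.** For nonempty $K\subseteq[0,1]^k$, let
$$\operatorname{sep}(K)=\max_{\lambda}\ \inf_{u\in A,\,v\in K}\ \sum_{i}\lambda_i\,\rho(u_i,v_i)^2,$$
where $\lambda$ ranges over probability vectors on $[k]$. By the minimax theorem,
$$\operatorname{sep}(K)=\inf_{\pi}\ \max_i\ \mathbb E_{(u,v)\sim\pi}\,\rho(u_i,v_i)^2,\tag{2}$$
where $\pi$ ranges over finitely supported distributions on $A\times K$.

**Definition 2.1.** The *certificate number* of $(A,B)$ is the supremum of $1/\operatorname{sep}(K)$ over sets $K\subseteq[0,1]^k$ that are disjoint from $B$ and have the shape below. It is $0$ if there is no such set.

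| Setting | Shape of $K$ | Notation |
|---|---|---|
| Centralized | Convex hull of finitely many points | $\kappa_{\rm cen}(A,B)$ |
| Personalized | Product of closed intervals | $\kappa_{\rm per}(A,B)$ |
| Personalized binary classification | $\prod_i[v_i,1-v_i]$ with all $v_i\le 1/2$ | $\kappa_{\rm bin}(A,B)$ |

Clearly $\kappa_{\rm bin}\le\kappa_{\rm per}\le\kappa_{\rm cen}$.

These shapes describe the *combinations* of a list $f_1,\dots,f_T$ available in each setting. A centralized learner picks one mixture of the list. A personalized learner picks one mixture per player. In binary classification these mixtures may also use the negations of the $f_t$. In each case the resulting error vectors form the smallest set of the given shape containing $e(f_1),\dots,e(f_T)$. We call this set their *hull*.

## 3 Sample Complexity Upper Bounds

Throughout, $C$ denotes a sufficiently large absolute constant.

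**Theorem 3.1.** *Fix one of the three settings. Let $\kappa\ge1$ be a finite upper bound on the certificate number of $(A,B)$ in that setting. Let $\eta,\delta\in(0,1/2]$ and $T=\lceil4\kappa\log_2(4k)\rceil$. Then Algorithm 1 learns $(A,B^\eta)$ with confidence $1-\delta$ using*
$$O\left(T\left(d\ln T+\ln\frac1\delta\right)+\frac{k}{\eta^2}\ln\frac{kT}{\delta}\right)$$
*samples.*

In each round, the algorithm proposes a hypothesis $f_t$ together with a claim $u_t\in A$ about its errors. Each player keeps a running total of how wrong the claims have been on its own distribution. When the total reaches one, that player doubles its training sample.

We use the parameters
$$\zeta=\frac\eta6,\qquad L=\log_2(4k),\qquad n_0=\left\lceil C\left(\frac{T\,(d\ln T+\ln(1/\delta))}{k}+\frac{\ln(kT/\delta)}{\eta^2}\right)\right\rceil,\qquad \Delta=\frac{kn_0}{4T}.$$
We write $x_+=\max\{x,0\}$. The errors of $f$ on the current training set and holdout set of player $i$ are $\hat e_i(f)$ and $\tilde e_i(f)$.

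> **Algorithm 1.**
>
> Each player $i$ sets $n_i=n_0$ and $c_i=0$, and draws a training set and a holdout set, each of size $n_0$.
>
> For $t=1,\dots,T$:
>
> 1. By a fixed rule that looks only at the current training sets, choose $(f_t,u_t)\in F\times A$ such that
> $$\sum_i n_i\big(\rho(u_{t,i},\hat e_i(f_t))-\zeta\big)_+^2\le\Delta.$$
> 2. Each player adds $\alpha_{t,i}=\big(\rho(u_{t,i},\tilde e_i(f_t))-3\zeta\big)_+^2$ to $c_i$.
> 3. Each player with $c_i\ge1$ doubles $n_i$ and resets $c_i$ to $0$. It replaces its data by a fresh training set of size $n_i$ and a fresh holdout set of size $n_0$.
>
> Estimate all $e_i(f_t)$ on $n_0$ fresh examples per player. Return a combination of $f_1,\dots,f_T$ whose estimated error vector lies in $B^{5\zeta}$.
>
> Abort if a required choice does not exist, or if Step 3 would make $\sum_i n_i>2kn_0$.

The abort rule ensures that each $n_i$ takes at most $L$ values. It also bounds the sample complexity. A player whose final training size is $n_i$ has drawn at most $2n_i$ training examples and at most $n_i$ holdout examples. Including the final estimates, the total is at most $7kn_0$.

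It remains to prove correctness. Imagine that the training and holdout sets for every player and every possible value of $n_i$ are drawn in advance.

Estimating all errors of all hypotheses accurately would cost a factor of $k$. The first lemma gives a weaker guarantee that suffices: each hypothesis has one budget for overfitting, shared among all players. Its proof is in Appendix A.

**Lemma 3.2.** *With probability at least $1-\delta/3$, for every $f\in F$ and all sizes $n_i\in\{n_0,2n_0,4n_0,\dots\}$ with $\sum_i n_i\le2kn_0$,*
$$\sum_i n_i\big(\rho(\hat e_i(f),e_i(f))-\zeta\big)_+^2\le\Delta.$$

The second lemma shows that the holdout sets remain reliable although they are reused. We need a standard tail bound. If $X$ is the mean of $n$ draws, with or without replacement, from a 0–1 population of mean $p$, then
$$\Pr[\rho(X,p)\ge x]\le2e^{-nx^2}.\tag{3}$$
Indeed, the tail beyond $q$ is at most $e^{-n\,\mathrm{kl}(q\|p)}$ by [15, Theorems 1 and 4], and $\mathrm{kl}(q\|p)\ge-2\ln\cos\rho(p,q)\ge\rho(p,q)^2$.

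**Lemma 3.3.** *With probability at least $1-\delta/3$, every estimate used in Step 2 satisfies $\rho(\tilde e_i(f_t),e_i(f_t))\le\zeta$.*

*Proof.* Fix a player $i$ and one of its holdout sets $V$. Consider a modified run in which $i$, upon receiving $V$, ignores it and never doubles again. This run does not depend on $V$, and it produces at most $T$ hypotheses.

The real run produces the same hypotheses up to and including the round in which $i$ discards $V$, because Step 1 looks only at training sets. Thus every hypothesis evaluated on $V$ belongs to a list of at most $T$ hypotheses that is independent of $V$. By (3) and a union bound over the at most $kL$ holdout sets, the failure probability is at most $2kLTe^{-n_0\zeta^2}\le\delta/3$. ∎

The third lemma says that, on average over the rounds, the claims are accurate for every player.

**Lemma 3.4.** *On the events of Lemmas 3.2 and 3.3, the loop does not abort, and every player $i$ satisfies*
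$$\sum_{t=1}^T\big(\rho(u_{t,i},e_i(f_t))-4\zeta\big)_+^2\le3.5L.$$

*Proof.* By Lemma 3.2, the pair $(f^*,e(f^*))$ is always feasible in Step 1. For the pair actually chosen, write $r_{t,i}=\rho(u_{t,i},e_i(f_t))$. Step 1, Lemma 3.2 and the triangle inequality give
$$\sum_i n_i\,(r_{t,i}-2\zeta)_+^2\le4\Delta.$$
Lemma 3.3 gives
$$(r_{t,i}-4\zeta)_+^2\le\alpha_{t,i}\le(r_{t,i}-2\zeta)_+^2.$$

Consider the potential $\Psi=\sum_i n_i(1+c_i)$, which starts at $kn_0$. Step 2 increases it by $\sum_i n_i\alpha_{t,i}\le4\Delta$. Step 3 does not increase it, since a player doubles only when $1+c_i\ge2$. By induction,
$$\sum_i n_i\le\Psi\le kn_0+4\Delta T=2kn_0,$$
so the loop does not abort.

While $n_i$ keeps one value, $c_i$ accumulates less than $1+(\pi/2)^2<3.5$. There are at most $L$ such values. Hence $\sum_t\alpha_{t,i}\le3.5L$. ∎

*Proof of Theorem 3.1.* By (3), with probability at least $1-\delta/3$ all final estimates are within $\rho$-distance $\zeta$ of the true errors. Assume this event and those of Lemmas 3.2 and 3.3.

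Obtain $w_{t,i}$ by moving $e_i(f_t)$ toward $u_{t,i}$ by $\rho$-distance $\min\{4\zeta,r_{t,i}\}$. Then $\rho(u_{t,i},w_{t,i})=(r_{t,i}-4\zeta)_+$. Let $K$ be the hull of $w_1,\dots,w_T$. Apply (2) to the uniform distribution on the pairs $(u_t,w_t)$. By Lemma 3.4,
$$\operatorname{sep}(K)\le\frac{3.5L}{T}<\frac1\kappa.$$
By the definition of the certificate number, $K$ must intersect $B$.

Take a combination of the $w_t$ that lies in $B$, and form the same combination of the $f_t$. Bounds on $\rho$-distance are preserved by mixing, by the convexity noted in Section 2. They are preserved by negation because $\rho(1-p,1-q)=\rho(p,q)$. So this combination has true error vector in $B^{4\zeta}$ and estimated error vector in $B^{5\zeta}$.

The final choice therefore exists. By the same argument, any combination the algorithm may return has true error vector in $B^{6\zeta}=B^\eta$. ∎

## 4 Sample Complexity Lower Bounds

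We now show that the product of $d$ and the certificate number is necessary for every objective.

**Theorem 4.1.** *Let $\eta\in(0,1/2]$, $d\ge C\ln(k/\eta)$ and $\kappa>0$. In each case below there is a problem with $|F|\le2^d$ for which the stated bound holds for every algorithm that learns $(A,B)$ with confidence $1/2$.*

1. *If $\kappa<\kappa_{\rm bin}(A,B^\eta)$, personalized binary classification requires $\Omega(d\kappa)$ samples, even with arbitrary randomized classifiers as outputs.*
2. *If $\kappa<\kappa_{\rm per}(A,B^\eta)$, personalized learning with a general 0–1 loss requires $\Omega(d\kappa/\ln(1/\eta))$ samples. The same holds for centralized learning if $\kappa<\kappa_{\rm cen}(A,B^\eta)$.*

We build a background instance on which all predictors have errors in $K$, and plant one hypothesis with errors in $A$. By (2), the planting can be randomized so that each player is only slightly affected on average. An adaptive learner might still identify the affected players cheaply and then concentrate on them. The next lemma, proved in Appendix B, rules this out.

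**Lemma 4.2.** *Let $P_1,\dots,P_k$ be distributions. Let $\omega$ be a random variable, and let $a$ be independent of $\omega$ and uniform on $[N]$. Given $(\omega,a)$, all draws are independent, and the $t$-th draw from player $i$ has density $q_a=q^\omega_{i,t,a}$ with respect to $P_i$. Suppose that*
$$\mathbb E_{P_i}[q_aq_b]=1\quad(a\ne b),\qquad \mathbb E_{P_i}[q_a^2]\le\exp(\sigma^\omega_{i,t}),$$
*where $\sigma^\omega_{i,t}\ge0$ and $\mathbb E_\omega\,\sigma^\omega_{i,t}\le\sigma$ for all $i,t$. Suppose also that, for each $\omega$, every output is successful for at most $M$ values of $a$, where $1\le M\le\sqrt N/64$. Then any algorithm that succeeds with probability at least $1/2$ has sample complexity at least $(\ln N)/(8\sigma)$.*

Both parts of Theorem 4.1 start in the same way. Choose $K$ of the appropriate shape, disjoint from $B^\eta$, with $\operatorname{sep}(K)<1/\kappa$. By (2) and Carathéodory's theorem, there are $J\le k+1$ pairs $(u^j,w^j)\in A\times K$ and a random index $j\in[J]$ such that
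$$\mathbb E_j\,\rho(u^j_i,w^j_i)^2\le1/\kappa\quad\text{for every }i.\tag{4}$$

Put $N=2^{\lfloor d/2\rfloor}$ and $M=8k/\eta^4$. The assumption on $d$ gives $JN\le2^d$ and $M\le\sqrt N/64$. The class $F$ will be indexed by $[J]\times[N]$. By (1),

$$\text{no vector within }\eta^2/4\text{ of a point of }K\text{ in every coordinate belongs to }B.\tag{5}$$

### 4.1 Lower Bound for Binary Classification

*Proof of Theorem 4.1, part 1.* Here $K=\prod_i[v_i,1-v_i]$. We may take $w^j_i$ to be the point of $[v_i,1-v_i]$ nearest to $u^j_i$, since this preserves (4).

- **Instance space.** It is the disjoint union of the cube $\{\pm1\}^N$ and $[k]\times[0,1]$.
- **Background distribution $P_i$.** With probability $2v_i$, the point $x$ is uniform on the cube and the label $y$ is an independent uniform sign. Otherwise $x$ is uniform on $\{i\}\times[0,1]$ and $y=+1$.
- **Hypothesis class.** On the cube, $f_{j,a}(x)=x_a$. On $\{i\}\times[0,1]$, it equals $-1$ on an initial segment and $+1$ elsewhere. The length of the segment is chosen so that its error under $P_i$ is $w^j_i$.
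- **Players' distributions.** Given $\omega=j$ and $a$, the distribution $D_i$ has density $1+\beta_i\,yx_a$ on the cube and $1$ elsewhere. Here $\beta_i=(w^j_i-u^j_i)/v_i\in[-1,1]$, with $\beta_i=0$ if $v_i=0$.

Under $D_i$, the error of $f_{j,a}$ is $w^j_i-v_i\beta_i=u^j_i$. So the promise holds.

For $a\ne b$ we have $\mathbb E[q_aq_b]=1$, and $\mathbb E[q_a^2]=1+2v_i\beta_i^2$. If $u^j_i<v_i$, then
$$2v_i\beta_i^2=\frac{2(v_i-u^j_i)^2}{v_i}\le8\Big(\sqrt{v_i}-\sqrt{u^j_i}\Big)^2\le8\,\rho(u^j_i,w^j_i)^2.$$
The case $u^j_i>1-v_i$ is symmetric, and otherwise $\beta_i=0$. By (4), we may take $\sigma=8/\kappa$.

Let $g_i(x)\in[-1,1]$ be the mean prediction of the classifier returned to player $i$. Its error under $P_i$ lies in $[v_i,1-v_i]$. Its error under $D_i$ differs from this by at most $\frac12|\mathbb E[g_i(x)x_a]|$, where $x$ is uniform on the cube.

By Bessel's inequality, $|\mathbb E[g_i(x)x_a]|>\eta^2/2$ for at most $4/\eta^4$ values of $a$. By (5), the output can succeed only if $a$ is such a value for some player. There are at most $M$ of these, so Lemma 4.2 gives a lower bound of $\kappa(\ln N)/64=\Omega(d\kappa)$. ∎

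### 4.2 Lower Bound for General Losses

*Proof of Theorem 4.1, part 2.* Let $\gamma=\eta^2/8$. We first adjust each coordinate pair $(u,w)=(u^j_i,w^j_i)$.

- If $u<w$ and $w>1-\gamma$, replace $w$ by $\max\{u,1-\gamma\}$.
- If $u>w$ and $w<\gamma$, replace $w$ by $\min\{u,\gamma\}$.

This moves $w$ toward $u$ by at most $\gamma$, so (4) still holds.

Let $H=F=[J]\times[N]$, $Z=\{0,1\}^H$ and $\ell(f,z)=z_f$. Under $P_i$, the coordinates $z_{j',a'}$ are independent Bernoulli variables with means $w^{j'}_i$. Given $(j,a)$, the distribution $D_i$ is the same except that $z_{j,a}$ has mean $u^j_i$. The promise holds.

Suppose every returned mixture gives weight at most $\gamma$ to $(j,a)$. Then the resulting error vector is within $2\gamma=\eta^2/4$ of a point of $K$. This uses that $K$ is convex in the centralized setting and a box in the personalized setting. By (5), each output is therefore successful for at most $k/\gamma\le M$ values of $a$.

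The densities below depend only on $z_{j,a}$, so $\mathbb E[q_aq_b]=1$ for $a\ne b$. It remains to bound second moments. If $u=w$, the density is $1$. By the symmetry $p\mapsto1-p$, we may otherwise assume $u<w\le1-\gamma$.

*Case 1: $1-u\le2(1-w)$.* Then
$$\mathbb E[q_a^2]-1=\frac{(w-u)^2}{w}+\frac{(w-u)^2}{1-w}\le6\,h(u,w)^2.$$

*Case 2: $1-u>2(1-w)$.* Now $w>1/2$ and $h(u,w)^2\ge(1-u)(1-1/\sqrt2)^2$. Hence
$$p:=1-u/w\le2(1-u)\le24\,h(u,w)^2.$$
Generate each draw of this player using an independent coin. With probability $p$ the coin forces $z_{j,a}=0$, and otherwise the draw comes from $P_i$. Averaged over the coins, the draws are independent with law $D_i$.

Include these coins in $\omega$, along with $j$. A forced draw has $\mathbb E[q_a^2]=1/(1-w)\le1/\gamma$, and an unforced draw has density $1$. The expected cost $\sigma^\omega_{i,t}$ given $j$ is thus at most $24\,h(u,w)^2\ln(1/\gamma)$.

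By (1) and (4), we may take $\sigma=24\ln(1/\gamma)/\kappa$. Lemma 4.2 completes the proof. ∎

## 5 The Overhead of Specific Objectives

In this section, $\tilde O$ hides factors polylogarithmic in $k$, $1/\epsilon$ and $1/\delta$.

### 5.1 Convex Objectives

**Corollary 5.1.** *Let $\tau\in[0,1]$, $\epsilon\in(0,1]$, and let $A\subseteq[0,\tau]^k$ be convex. If some $f^*\in F$ has $e(f^*)\in A$, a single randomized predictor whose error vector is within $\epsilon$ of $A$ in the maximum norm can be learned from $\tilde O\big((d+k)(\tau+\epsilon)/\epsilon^2\big)$ samples.*

*Proof.* Let $B$ consist of the vectors within $\epsilon/2$ of a point of $A$, and let $K$ be a polytope disjoint from $B$. For any $\pi$ as in (2), we have $\mathbb Eu\in A$ and $\mathbb Ev\in K$. So $|\mathbb Eu_i-\mathbb Ev_i|>\epsilon/2$ for some $i$. Since $\mathbb Eu_i\le\tau$ and $h^2$ is jointly convex,
$$\mathbb E\,\rho(u_i,v_i)^2\ge h(\mathbb Eu_i,\mathbb Ev_i)^2\ge\frac{\epsilon^2}{16(\tau+\epsilon)}.$$
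Thus $\kappa_{\rm cen}\le16(\tau+\epsilon)/\epsilon^2$.

Apply Theorem 3.1 with $\eta=\epsilon/(6\sqrt{\tau+\epsilon})$. This slack changes each error by at most $2\eta\sqrt{\tau+\epsilon}+\eta^2\le\epsilon/2$. ∎

The cube $A=[0,\tau]^k$ gives the known bounds for the worst-player objective. Other convex sets express a bound on a norm of the errors, a lower bound on the geometric mean of the accuracies, parity constraints, or any intersection of these.

### 5.2 Voting Rules

Let $W\subseteq W'$ be nonempty families of nonempty subsets of $[k]$, both closed under taking supersets. Define
$$A=\{u:\{i:u_i\le\tau\}\in W\},\qquad B_\epsilon=\{v:\{i:v_i\le\tau+\epsilon\}\in W'\},$$
$$b(W,W')=\max_{U\notin W'}\ \min\Big\{\sum_i x_i:\ x\ge0,\ \sum_{i\in S\setminus U}x_i\ge1\text{ for all }S\in W\Big\}.$$

**Corollary 5.2.** *Let $\tau\ge0$, $\epsilon>0$, $\tau+3\epsilon\le1/2$ and $b=b(W,W')$. In the personalized setting, $(A,B_\epsilon)$ can be learned from $\tilde O\big((bd+k)(\tau+\epsilon)/\epsilon^2\big)$ samples. If $d\ge C\ln(k/\epsilon)$, some binary class of size at most $2^d$ requires $\Omega\big(bd(\tau+\epsilon)/\epsilon^2\big)$ samples.*

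*Proof.* For the upper bound, let $K$ be a box disjoint from $B_{\epsilon/2}$, with lowest corner $v$. Then $U=\{i:v_i\le\tau+\epsilon/2\}\notin W'$. Normalize an optimal $x$ for this $U$ to a probability vector $\lambda$.

For $u\in A$, the set $S=\{i:u_i\le\tau\}$ belongs to $W$, so $\lambda(S\setminus U)\ge1/b$. On $S\setminus U$, every point of $K$ exceeds $\tau+\epsilon/2$. Hence $\operatorname{sep}(K)\ge\rho(\tau,\tau+\epsilon/2)^2/b$. Apply Theorem 3.1 with $\eta=\min\{1/2,\rho(\tau+\epsilon/2,\tau+\epsilon)\}$.

For the lower bound, let $U$ attain $b$. Put $v_i=0$ on $U$ and $v_i=\tau+3\epsilon$ elsewhere. The box $K=\prod_i[v_i,1-v_i]$ is disjoint from $B_{2\epsilon}$.

For every probability vector $\lambda$, some $S\in W$ has $\lambda(S\setminus U)\le1/b$. Lowering $v$ to $\tau$ on $S\setminus U$ gives a point of $A$. Thus $\operatorname{sep}(K)\le\rho(\tau,\tau+3\epsilon)^2/b$. Apply Theorem 4.1 with $\eta=\epsilon$, noting that $(B_\epsilon)^\eta\subseteq B_{2\epsilon}$. ∎

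When $k=O(d)$, the overhead is therefore $b$ up to logarithmic factors. The maximum defining $b$ is attained at a maximal $U\notin W'$, which makes it easy to compute.

- Suppose $W=W'$. The complement of a maximal $U$ is a *minimal blocking coalition*, that is, a minimal set meeting every member of $W$. Since $U\cup\{i\}\in W$ for each $i\notin U$, each such $i$ needs $x_i\ge1$, and these weights suffice. So $b$ is the largest size of a minimal blocking coalition. It equals $1$ for unanimity and $\lceil k/2\rceil$ for strict majority.
- Suppose $W$ allows $r$ players to be left out and $W'$ allows $r+s<k$. The complement of a maximal $U$ has $r+s+1$ players, and every $s+1$ of them must have total weight at least one. So $b=(r+s+1)/(s+1)$.

### 5.3 Separating the Two Settings

For the worst-player objective, both settings have logarithmic overhead [3, 6, 17]. For other objectives they can differ exponentially, even in binary classification.

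**Corollary 5.3.** *Partition $k=3n$ players into $n$ triples, and let $\epsilon\le1/6$. Suppose some $f^*\in F$ has zero error for a player in each triple. The goal is error at most $\epsilon$ for a player in each triple. In the personalized setting, $\tilde O((d+k)/\epsilon)$ samples suffice. If $d\ge C\ln(k/\epsilon)$, some binary class of VC dimension at most $d$ requires $\Omega(dk/\epsilon)$ samples in the centralized setting.*

*Proof.* The minimal blocking coalitions are the triples, so the upper bound follows from Corollary 5.2.

For the lower bound, start with players $s_1,\dots,s_n$ and the rule under which every nonempty coalition wins. Here $b=n$. By Corollary 5.2 with $\tau=0$, some class $F_0$ of size at most $2^{\lfloor d/2\rfloor}$ requires $\Omega(dn/\epsilon)$ samples to serve even one of these players.

Add points $z_0,\dots,z_{n-1}$ and form triples $(l_j,s_j,r_j)$. For $1\le j<n$, player $r_j$ always sees $(z_j,+1)$ and player $l_{j+1}$ always sees $(z_j,-1)$. Players $l_1$ and $r_n$ see $z_0$ with a uniformly random label.

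Extend each member of $F_0$ in $n$ ways. Extension number $m$ labels $z_j$ by $+1$ exactly when $j<m$. The new class has size at most $2^d$. If $f$ is perfect for $s_m$, its $m$-th extension is also perfect for $r_j$ when $j<m$ and for $l_j$ when $j>m$. So the promise holds.

A single randomized classifier serves at most one of $r_j$ and $l_{j+1}$, and serves neither $l_1$ nor $r_n$. The added players thus account for at most $n-1$ triples, so a successful classifier must serve some $s_j$. The added players can be simulated without samples, and the lower bound for $F_0$ applies. ∎

## References

[1] S. Aaronson. Quantum certificate complexity. *JCSS*, 2008.

[2] P. Awasthi, N. Haghtalab, and E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. *COLT*, 2023.

[3] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. *NIPS*, 2017.

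[4] A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

[5] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.

[6] J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.

[7] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[9] C. Cousins. An axiomatic theory of provably-fair welfare-centric machine learning. *NeurIPS*, 2021.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.

[11] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

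[12] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[13] N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

[14] R. Hanashiro, A. Shetty, and P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[16] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[17] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.

[18] B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.

[19] M. Qiao. Do outliers ruin collaboration? *ICML*, 2018.

[20] A. Tal. Properties and applications of Boolean function composition. *ITCS*, 2013.

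[21] C. Zhang and Y. Zhou. Towards fundamental limits for active multi-distribution learning. *COLT*, 2025.

[22] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.

## A Proof of Lemma 3.2

Fix a set $S$ of $s$ players and training sizes $n_i$, $i\in S$, of total at most $2kn_0=8\Delta T$. The function
$$R(p,q)=\Big(\sum_{i\in S}n_i\,\rho(p_i,q_i)^2\Big)^{1/2}$$
satisfies the triangle inequality.

Integrating (3) gives $\mathbb E\exp(n\rho(X,p)^2/2)\le3$. Therefore, if $X_i$ are independent means of $n_i$ draws from populations with means $p_i$, with or without replacement,
$$\Pr[R(X,p)^2>x]\le3^se^{-x/2}.\tag{6}$$

Let $\Pi=(16e\Delta T/d)^d$. By Sauer's lemma, $F$ induces at most $\Pi$ loss patterns on any $16\Delta T$ examples. We claim that
$$\Pr\big[\exists f\in F:\ R(\hat e(f),e(f))^2>9x\big]\le4\,\Pi\,3^se^{-x/2}.\tag{7}$$

We may assume $3^se^{-x/2}\le1/2$, since otherwise (7) is trivial. Draw independent second samples of the same sizes, with empirical errors $\hat e'$. Given a violating $f$, inequality (6) shows that $R(\hat e'(f),e(f))\le\sqrt x$ with probability at least $1/2$. In that case $R(\hat e(f),\hat e'(f))>2\sqrt x$. So one of $\hat e(f)$ and $\hat e'(f)$ is at distance more than $\sqrt x$ from their average.

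Now condition on each player's pooled sample. Each half is a sample without replacement from its pool, independently across players. Applying (6) to both halves and all $\Pi$ patterns bounds the probability of the last event by $2\Pi3^se^{-x/2}$. This proves (7).

Suppose the conclusion of the lemma fails for some $f$ and some sizes. Let $S$ be the nonempty set of players with $\rho(\hat e_i(f),e_i(f))>\zeta$. Since $y^2\ge(y-\zeta)^2+\zeta^2$ for $y\ge\zeta$,
$$R(\hat e(f),e(f))^2>\Delta+|S|\,n_0\zeta^2.$$
There are at most $(kL)^s$ ways to choose $s$ players and their sizes. By (7), the failure probability is at most
$$4\,\Pi\,e^{-\Delta/18}\sum_{s\ge1}\Big(3kL\,e^{-n_0\zeta^2/18}\Big)^s.$$
The second term in the definition of $n_0$ makes the sum at most $1$. The first term gives $\Delta\ge\frac C4(d\ln T+\ln(1/\delta))$. Since $T\ge8$, this makes $4(16e\Delta T/d)^de^{-\Delta/18}\le\delta/3$ when $C$ is large enough. ∎

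## B Proof of Lemma 4.2

Consider an algorithm that makes at most $m$ draws. By averaging, we may assume it is deterministic. Let $\Pr_0$ and $\mathbb E_0$ refer to running it on the background distributions $P_i$.

Fix $\omega$, and charge $\sigma^\omega_{i,t}$ for the $t$-th draw from player $i$. Let $G$ be the event that the total charge is at most $\frac12\ln N$. Let $\Lambda_a$ be the product of the densities $q_a$ of the observed draws, stopped just before the cumulative charge would exceed $\frac12\ln N$. On $G$, this is the likelihood ratio of the whole transcript.

The charge of a draw is known before the draw is made. Hence, under $\Pr_0$, the running versions of $\Lambda_a$ and of $\Lambda_a\Lambda_b$ for $a\ne b$ are martingales of mean one. The running version of $\Lambda_a^2$, divided by the exponential of the charge of the draws it includes, is a supermartingale. It follows that $\mathbb E_0\Lambda_a^2\le\sqrt N$, and so
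$$\mathbb E_0\Big|\frac1N\sum_a\Lambda_a-1\Big|\le\Big(\frac1{N^2}\sum_a\mathbb E_0\Lambda_a^2\Big)^{1/2}\le N^{-1/4}.$$

In the planted experiment we therefore have
$$\Pr[G\mid\omega]=\mathbb E_0\Big[\mathbf 1_G\,\frac1N\sum_a\Lambda_a\Big]\ge{\Pr}_0[G]-N^{-1/4}.$$
Each output is successful for at most $M$ values of $a$. By the Cauchy–Schwarz inequality,
$$\Pr[G\text{ and success}\mid\omega]\le\frac1N\,\mathbb E_0\sqrt{M\sum_a\Lambda_a^2}\le\sqrt M\,N^{-1/4}.$$

Finally, average over $\omega$. On the background distributions, the algorithm's choices are independent of $\omega$. Its expected total charge is thus at most $m\sigma$. By Markov's inequality, the average of $\Pr_0[G^c]$ is at most $2m\sigma/\ln N$. Combining the three bounds,
$$\frac12\le\frac{2m\sigma}{\ln N}+(1+\sqrt M)N^{-1/4}\le\frac{2m\sigma}{\ln N}+\frac14.$$
Hence $m\ge(\ln N)/(8\sigma)$. ∎

## C Extension to an Unknown Optimum

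Let $\Phi:[0,1]^k\to\mathbb R$ be 1-Lipschitz in the maximum norm, and let $\mathrm{OPT}=\inf_{f\in F}\Phi(e(f))$. The learner receives no promise. It must reach a value of $\Phi$ that is at most $\mathrm{OPT}+\epsilon$.

Fix one of the three settings. Let $\kappa_\epsilon$ be the supremum, over $a\ge\min\Phi$, of the certificate number of $(\{\Phi\le a\},\{\Phi\le a+\epsilon\})$.

**Theorem C.1.** *Let $0<\eta<\epsilon$ with $\eta\le1/2$. If $\kappa_{\epsilon-\eta}$ is finite, the upper bound of Theorem 3.1 holds for this task with $\kappa=\max\{1,\kappa_{\epsilon-\eta}\}$. If $d\ge C\ln(k/\eta)$, the corresponding lower bound of Theorem 4.1 holds for every $0<\kappa<\kappa_{\epsilon+\eta}$.*

*Proof.* An algorithm for this task learns $(\{\Phi\le a\},\{\Phi\le a+\epsilon\})$ for every $a$. By (1), we have $\{\Phi\le a+\epsilon\}^\eta\subseteq\{\Phi\le a+\epsilon+\eta\}$. This gives the lower bound.

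For the upper bound, modify Step 1 to minimize $\Phi(u)$ over all pairs in $F\times[0,1]^k$ that satisfy its inequality. The minimum exists because $\Phi$ is continuous and there are finitely many empirical error vectors. On the event of Lemma 3.2, every pair $(f,e(f))$ is feasible. Therefore $u_t\in A:=\{\Phi\le\mathrm{OPT}\}$.

The proof of Theorem 3.1 now applies with $B=\{\Phi\le\mathrm{OPT}+\epsilon-\eta\}$. It yields a combination whose error vector lies in $B^{4\zeta}$. Return the combination with the smallest estimated value of $\Phi$. All estimated values are accurate to within $\zeta$, so its true value is at most $\mathrm{OPT}+\epsilon-\eta+6\zeta=\mathrm{OPT}+\epsilon$. ∎
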